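# Entropic Variance Reduction for Convex Finite Sums When Only the Average Is Assumed Smooth

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced methods for an average of $n$ convex functions depend on the smoothness constants of the summands, which can be $n$ times larger than that of the average. We show that entropic geometry removes this dependence. Let the summands be convex and differentiable on $\mathbb R^d$, and let their average be $L$-smooth there in the $\ell_1$ norm. We give a randomized method that minimizes the average over the simplex to accuracy $\epsilon$ with $\tilde O(n(L/\epsilon)^{1/3}+\sqrt{nL/\epsilon})$ evaluations of summands and their gradients. With an entropic regularizer of weight $\lambda$, it converges linearly and uses $\tilde O(n\kappa^{1/3}+(n+\sqrt{n\kappa})\log\frac1\epsilon)$ evaluations, where $\kappa=L/\lambda$. When $d$ is polynomially large, the first bound is optimal up to logarithmic factors for every $n$, among all randomized algorithms. In the Euclidean version of the problem, every algorithm needs $\Omega(n\sqrt{L/\epsilon})$ evaluations, which is the cost of using full gradients. All bounds count oracle calls, not arithmetic operations.

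## 1 Introduction

Many learning problems minimize an average $P=\frac1n\sum_i\psi_i$ of convex losses plus a regularizer. Stochastic variance reduction [2, 3] solves them at a linear rate while reading one loss per step. Shi, Zhang and Yu [1] extended it to general norms and Bregman divergences, and showed that the KL divergence can lower the condition number substantially.

These rates depend on the smoothness constants $L_i$ of the individual losses. With acceleration and non-uniform sampling, the cost for a $\lambda$-strongly convex regularizer is $O((n+\sqrt{n\bar L/\lambda})\log\frac1\epsilon)$, where $\bar L=\frac1n\sum_iL_i$ [4]. The smoothness constant $L$ of $P$ itself appears in [1, Appendix E] as a floor under the constant that any sampling distribution can achieve.

The gap between $L$ and $\bar L$ can be large. For least squares with data $(a_{ij})$ in the $\ell_1$ norm,
$$L=\max_j\tfrac1n\textstyle\sum_ia_{ij}^2,\qquad \bar L=\tfrac1n\sum_i\max_ja_{ij}^2 .$$
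Standardized features give $L=1$, while rare features can give $\bar L=n$. The bound of [4] is then no better than accelerated descent with full gradients [5]. In Euclidean geometry nothing better is possible, as the block-separable instances of [6, 7] show.

Several refinements are known. Mini-batching reduces the role of $\bar L$ at a higher cost per step [8]. Sampling probabilities can be adapted during the run [9, 10]. Hessian tracking recovers $L$ near the optimum of generalized linear models [11]. For explicit matrix games, local norms and iterate-dependent sampling give small constants [12]. Relative smoothness changes the reference geometry but is still assumed of each summand [13]. To our knowledge, no black-box bound in terms of $L$ alone has improved on full gradients.

We prove such a bound in entropic geometry and show that it is nearly optimal. Up to logarithmic factors, and in polynomially large dimension, the number of oracle calls needed for accuracy $\epsilon$ is as follows.

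| Feasible set and norm defining $L$ | Previous upper bound | Optimal complexity |
|---|---|---|
| Euclidean ball, $\ell_2$ | $n\sqrt{L/\epsilon}$ | $n\sqrt{L/\epsilon}$ |
| Simplex, $\ell_1$ | $n\sqrt{L/\epsilon}$ | $n(L/\epsilon)^{1/3}+\sqrt{nL/\epsilon}$ |

With entropic regularization we obtain the linear rate of [4] with $L$ in place of $\bar L$, up to logarithmic factors, after an additive cost of $\tilde O((L/\lambda)^{1/3})$ passes.

The method rests on two observations. First, variance reduction needs each summand to be smooth only *at the pivot*. A few Gaussian probes measure this smoothness, and the measured constants average to roughly the trace of the Hessian of $P$. In the local norm of the entropy that trace is $O(L)$. Second, a displacement of small KL divergence splits into a part controlled by the local norm and a remainder of very small $\ell_1$ norm. The remainder needs no sampling.

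Our outer loop adapts the KL-ball acceleration of Carmon, Jambulapati, Jin and Sidford [14], which uses the damping idea of [15]. They obtain the exponent $1/3$ for a maximum of individually smooth functions. The same exponent governs functions that are smooth in $\ell_2$ on the $\ell_1$ ball [16, 17]. That assumption is stronger than ours, as its constant can be $dL$. Under $\ell_1$ smoothness, full gradients cannot beat the exponent $1/2$.

Section 2 describes the geometry, and Section 3 the probing estimator. The algorithm and its rate are in Section 4, and the lower bounds are in Section 5. All proofs are in the appendices.

## 2 Bregman Divergence and Local Norms

**Problem.** Let $d\ge2$ and $X=\{x\in\mathbb R^d_+:\|x\|_1\le1\}$. We minimize
$$J(x)=P(x)+\Omega(x),\qquad P=\tfrac1n\textstyle\sum_{i=1}^n\psi_i .$$
Write $\Delta_f(u,w)=f(u)-f(w)-\langle\nabla f(w),u-w\rangle$. As in [1], $f$ is called $\phi$-convex if $f-\phi$ is convex.

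**Assumption 1.**

- Each $\psi_i$ is convex and differentiable on $\mathbb R^d$.
- $\|\nabla P(x)-\nabla P(x')\|_\infty\le L\|x-x'\|_1$ for all $x,x'\in\mathbb R^d$.
- $\Omega$ is proper and closed, has domain in $X$, and is $(\lambda\sum_ax_a\log x_a)$-convex for some $\lambda\in[0,L]$.

The algorithm knows $\Omega$, $L$ and $\lambda$. An oracle call $(i,x)$, with $x\in\mathbb R^d$, returns $\psi_i(x)$ and $\nabla\psi_i(x)$. Convex programs that do not involve the $\psi_i$ are solved exactly and are not counted. Assumption 1 allows every $L_i$ to be as large as $nL$.

We use a shifted entropy. Put $\bar x_a=x_a+1/d$, $h(x)=\sum_a\bar x_a\log\bar x_a$, $\Delta=\Delta_h$ and $D=2\log(d+1)+1$. Since $\nabla^2h(x)=\mathrm{Diag}(1/\bar x_a)$, the function $\Omega$ is $\lambda h$-convex. On $X$ we have $1/d\le\bar x_a\le1+1/d$ and $\sum_a\bar x_a\le2$. Hence for $u,w\in X$,
$$\tfrac14\|u-w\|_1^2\le\Delta(u,w)\le\min\{D,\tfrac d2\|u-w\|_1^2\},\qquad\|\nabla h(u)-\nabla h(w)\|_\infty\le d\|u-w\|_1. \tag{1}$$
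We also use the three-point inequality [1, Appendix A]. If $f$ is $ch$-convex with $c\ge 0$, has domain in $X$, and is minimized at $\hat u$, then
$$f(u)\ge f(\hat u)+c\,\Delta(u,\hat u)\quad\text{for all }u\in X. \tag{2}$$

The next lemma contains the property of the entropy that we rely on. Let
$$A_w=\mathrm{Diag}(\sqrt{\bar w_a}),\qquad Q(u,w)=\sum_a\frac{(u_a-w_a)^2}{\max\{\bar u_a,\bar w_a\}} .$$

**Lemma 1.** *Let $u,w,z\in X$ and $s\in[0,1]$.*

1. *$h(w+s(u-w))\le(1-s)h(w)+sh(u)-\frac12s(1-s)Q(u,w)$.*
2. *If $\Delta(u,z)\le r$ and $\Delta(w,z)\le r$, then $Q(u,w)\le16r$.*
3. *One can write $u-w=A_wy+e$ with $\|y\|_2^2+\|e\|_1\le2Q(u,w)$.*

Thus inside a KL ball of radius $r$ the remainder $e$ has norm $O(r)$, although $u-w$ may have norm of order $\sqrt r$.

## 3 Non-uniform Sampling by Probing

We first treat a Euclidean problem $H=G+\Theta$, where $G=\frac1n\sum_iG_i$ and the pivot is the origin.

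**Assumption 2.**

- Each $G_i$ is convex and differentiable on $\mathbb R^d$, with $G_i(0)=0$ and $\nabla G_i(0)=0$.
- $G$ is $b$-smooth in $\ell_2$ for some $b>0$. Each partial derivative $\partial_aG$ is $b_a$-Lipschitz in the $a$-th coordinate, and $\sum_ab_a\le b$.
- $\Theta$ is closed and $1$-strongly convex, and $0\in\operatorname{dom}\Theta\subseteq\{y:\|y\|_2\le\rho\}$.

> **Algorithm 1: One epoch of Probe-SVRG** (integer parameter $q\ge1$)
>
> 1. Set $\sigma_j=2^{-j}\rho$ for $0\le j\le q$, and $N=\lceil7\log(2n(q+1))\rceil$.
> 2. Draw independent $g_1,\dots,g_N\sim\mathcal N(0,I)$. Compute
> $$\ell_i=b+\sum_{j=0}^q\sum_{k=1}^N\frac{2}{\sigma_j}\langle\nabla G_i(\sigma_jg_k),g_k\rangle,\qquad\bar\ell=\frac1n\sum_i\ell_i .$$
> 3. Set $y_0=0$ and $m=\lceil8\bar\ell\rceil$. For $t=1,\dots,m$, draw $i$ with probability $\ell_i/(n\bar\ell)$ and set
> $$v_t=\frac{\bar\ell}{\ell_i}\nabla G_i(y_{t-1}/2),\qquad y_t=\arg\min_y\{\langle v_t,y\rangle+\Theta(y)+2\bar\ell\|y-y_{t-1}\|_2^2\}.$$
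> 4. Return $y^+=\frac1{2m}\sum_{t=1}^my_t$.

Step 2 is a nonlinear analogue of estimating a matrix norm from random products [18]. The following lemma takes the place of the cocoercivity inequality [1, Lemma 2], which needs the constants $L_i$.

**Lemma 2.** *Under Assumption 2, $\ell_i\ge b$ for all $i$ and $\mathbb E\bar\ell\le b(1+2(q+1)N)$. With probability at least $1/2$, simultaneously for all $i$ and all $\|y\|_2\le\rho/2$,*
$$\|\nabla G_i(y)\|_2^2\le4\ell_i\,\Delta_{G_i}(0,y)+\ell_i^2\sigma_q^2. \tag{3}$$

The pivot is the *first* argument of the divergence in (3). Such a term cancels when gradients are taken halfway between the pivot and the iterate, a device we borrow from [4, 19].

**Lemma 3.** *Let Assumption 2 hold and let $H^*=\min H$. Conditional on any probes for which (3) holds,*
$$\mathbb EH(y^+)\le\tfrac34H(0)+\tfrac14H^*+\tfrac18\bar\ell\sigma_q^2 .$$

## 4 Probe-SVRG in Entropic Geometry

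**Minimizing over a KL ball.** Consider $\Gamma=F+R$, where $F=\frac1n\sum_iF_i$ is $\beta$-smooth in $\ell_1$ and the domain of $R$ lies in a KL ball of radius $r$ around $z$. Given a pivot $w\in\operatorname{dom}R$, define
$$G_i(y)=\tfrac12\Delta_{F_i}(w+2A_wy,\,w), \tag{4}$$
$$\Theta(y)=\tfrac12\|y\|_2^2+\min_u\big\{\langle\nabla F(w),u-w\rangle+R(u)+\beta\|u-w-A_wy\|_1^2\big\}, \tag{5}$$
with $\Theta(y)=+\infty$ if $\|y\|_2>\rho:=\sqrt r$. Let $u(y)$ be the minimizer in (5). Only the part $A_wy$ of the displacement is passed to the summands. The rest is charged to the smoothness of their average.

> **Algorithm 2: KL-ball solver** (integer parameters $K,q$)
>
> 1. Set $w=\arg\min_u\{\langle\nabla F(z),u\rangle+R(u)\}$.
> 2. Repeat $K$ times: run Algorithm 1 on (4)–(5) with $b=4\beta$, and replace $w$ by $u(y^+)$ if this lowers $\Gamma$.
> 3. Return $w$.

**Lemma 4.** *Let each $F_i$ be convex and differentiable on $\mathbb R^d$, and let $F$ be $\beta$-smooth there in $\ell_1$. Let $z\in X$, and let $R$ be proper, closed and $\frac12h$-convex, with domain in $\{u\in X:\Delta(u,z)\le r\}$. Suppose $\beta\le n$ and $\beta r\le1/32$. For any $\alpha\in(0,\frac12]$, Algorithm 2 with suitable $K,q=O(\log\frac n\alpha)$ returns $w\in\operatorname{dom}R$ with*
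$$\mathbb E\,\Gamma(w)-\min\Gamma\le\alpha r,$$
*using $O(n\log^3\frac n\alpha)$ oracle calls in expectation.*

**Algorithm.** The outer loop maintains an upper bound $V$ on the error. The sequence of values of $V$ is deterministic, so the number of rounds $S$ can be computed in advance.

> **Algorithm 3: Accelerated Probe-SVRG** (accuracy $\epsilon$, failure probability $p$)
>
> 1. Choose $x=z\in\arg\min_u\{\langle\nabla P(0),u\rangle+\Omega(u)\}$ and set $V=L+2\lambda D$.
> 2. While $V>\epsilon$:
>    - Set $\gamma=\lambda+\frac V{2D}$, $\ \tau=\min\big\{\frac12,\sqrt{\frac{n\gamma}L},\big(\frac{\gamma^2}{16LV}\big)^{1/3}\big\}$ and $r=\frac{\tau V}{2\gamma}$.
>    - Let $F_i(u)=\frac1\gamma\psi_i((1-\tau)x+\tau u)$.
>    - Let $R(u)=\frac\tau\gamma\Omega(u)+(1-\tau)\Delta(u,z)$, restricted to $\Delta(u,z)\le r$.
>    - Obtain $u$ from Lemma 4 with $\beta=\frac{\tau^2L}\gamma$ and $\alpha=\frac{p\tau}{1600d^2S}$.
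>    - Replace $x$ by $(1-\tau)x+\tau u$ if this lowers $J$. Set $z\leftarrow u$ and $V\leftarrow(1-\frac\tau4)V$.
> 3. Return $x$.

**Theorem 1.** *Let Assumption 1 hold, and let $0<\epsilon\le L$ and $0<p\le\frac12$. Put*
$$\kappa=\frac L{\lambda+\epsilon/D},\qquad\Lambda=\log\frac{nd(1+\kappa)\log(3L/\epsilon)}p .$$
*With probability at least $1-p$, Algorithm 3 returns $x$ with $J(x)-\min J\le\epsilon$. Its expected number of oracle calls is*
$$O\Big(\Lambda^3\Big[n(\kappa D)^{1/3}+\big(n+\sqrt{n\kappa}\big)\log\frac{LD}\epsilon\Big]\Big).$$

For example, if $\lambda>0$ then $\kappa\le L/\lambda$, and $\Lambda$ grows only like $\log\log\frac1\epsilon$. The convergence is then linear up to this factor, and the cube-root term is not multiplied by $\log\frac1\epsilon$. If $\lambda=0$, the bound is $\tilde O(n(L/\epsilon)^{1/3}+\sqrt{nL/\epsilon})$.

The theorem also covers the primal problem of a game $\min_x\max_y\{P(x)+M(x,y)\}$ with known coupling $M$, provided $\Omega=\max_yM(\cdot,y)$ satisfies Assumption 1. The F-score game [1, (131)] has this form, with $P$ its quadratic data term viewed as a sum over features.

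## 5 Lower Bounds: Entropic versus Euclidean Geometry

Say that a randomized algorithm *solves* a class with $T$ calls if, on every instance, it makes at most $T$ calls and returns a feasible point that is $\epsilon$-optimal with probability at least $1/2$. It may query any point of $\mathbb R^d$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds for all $n\ge1$, $0<\epsilon\le cL$ and $d\ge Cn^3(L/\epsilon)^5$. In both parts the $\psi_i$ are convex and differentiable on $\mathbb R^d$.*

*(a) Solving $\min P$ over the simplex, for all $P$ that are $L$-smooth in $\ell_1$, requires*
$$T\ge c\Big(n\Big(\frac L\epsilon\Big)^{1/3}+\sqrt{\frac{nL}{\epsilon\log(L/\epsilon)}}\Big).$$

*(b) Solving $\min P$ over the Euclidean unit ball, for all $P$ that are $L$-smooth in $\ell_2$, requires $T\ge c\,n\sqrt{L/\epsilon}$.*

Algorithm 3 with $p=1/4$, stopped at four times the bound on its expected cost, solves the class in (a). So the two theorems match up to logarithmic factors. Entropic regularization changes objective differences by at most $\lambda\log d$, so (a) also applies to it, with $\epsilon+\lambda\log d$ in place of $\epsilon$.

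Taking $n=1$ in (a) shows that a method which sees only $P$ and $\nabla P$ needs $\tilde\Omega(\sqrt{L/\epsilon})$ passes. Part (b) is essentially known [6, 7]. We include it because our construction gives it at no extra cost.

## 6 Conclusions and Future Work

For convex sums on the simplex, smoothness of the average is enough for variance reduction, and we have determined the resulting high-dimensional oracle complexity up to logarithms. Three questions remain.

- The proximal step for (5) is heavier than the entropic update of [1], and we have not analyzed its arithmetic cost.
- The probes leave the feasible set, so our proof needs the summands to be defined on all of $\mathbb R^d$.
- Saddle-point problems in which the coupling itself is sampled are not covered.

## References

[1] Z. Shi, X. Zhang, Y. Yu. Bregman divergence for stochastic variance reduction: saddle-point and adversarial prediction. NIPS, 2017.

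[2] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NIPS, 2013.

[3] L. Xiao, T. Zhang. A proximal stochastic gradient method with progressive variance reduction. SIAM J. Optim., 2014.

[4] Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. JMLR, 2018.

[5] Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

[6] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NIPS, 2016.

[7] G. Lan, Y. Zhou. An optimal randomized incremental gradient method. Math. Program., 2018.

[8] X. Qian, Z. Qu, P. Richtárik. L-SVRG and L-Katyusha with arbitrary sampling. arXiv:1906.01481.

[9] D. Vainsencher, H. Liu, T. Zhang. Local smoothness in variance reduced optimization. NIPS, 2015.

[10] B. Zhao, B. Lyu, M. Kolar. L-SVRG and L-Katyusha with adaptive sampling. arXiv:2201.13387.

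[11] R. M. Gower, N. Le Roux, F. Bach. Tracking the gradients using the Hessian: a new look at variance reducing stochastic methods. arXiv:1710.07462.

[12] Y. Carmon, Y. Jin, A. Sidford, K. Tian. Variance reduction for matrix games. NeurIPS, 2019.

[13] R.-A. Dragomir, M. Even, H. Hendrikx. Fast stochastic Bregman gradient methods: sharp analysis and variance reduction. ICML, 2021.

[14] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions. arXiv:2311.10886.

[15] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford. Optimal and adaptive Monteiro-Svaiter acceleration. NeurIPS, 2022.

[16] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity, 2015.

[17] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.

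[18] J. D. Dixon. Estimating extremal eigenvalues and condition numbers of matrices. SIAM J. Numer. Anal., 1983.

[19] K. Zhou, F. Shang, J. Cheng. A simple stochastic variance reduced algorithm with fast convergence rates. ICML, 2018.

[20] D. Adil, R. Kyng, R. Peng, S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. SODA, 2019.

## A Proofs for Sections 2 and 3

*Proof of Lemma 1.* The second derivative of $s\mapsto h(w+s(u-w))$ is at least $Q(u,w)$ on $[0,1]$. This gives the first claim.

For $a,b>0$, the inequality $\log t\le t-1$ at $t=\sqrt{b/a}$ gives $a\log\frac ab-a+b\ge(\sqrt a-\sqrt b)^2$. So the vectors $\sqrt{\bar u}$ and $\sqrt{\bar w}$ are within Euclidean distance $\sqrt r$ of $\sqrt{\bar z}$. Also $(a-b)^2\le4\max\{a,b\}(\sqrt a-\sqrt b)^2$. Hence $Q(u,w)\le4\|\sqrt{\bar u}-\sqrt{\bar w}\|_2^2\le16r$.

For the third claim, if $\bar u_a\le2\bar w_a$, put $y_a=(u_a-w_a)/\sqrt{\bar w_a}$ and $e_a=0$. Otherwise put $y_a=0$ and $e_a=u_a-w_a>\bar u_a/2$. In both cases $y_a^2+|e_a|$ is at most twice the $a$-th term of $Q$. ∎

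*Proof of Lemma 2.* Convexity gives $0\le G_i(y)\le\langle\nabla G_i(y),y\rangle$. So the $(j,k)$ term of $\ell_i$ is at least $2G_i(\sigma_jg_k)/\sigma_j^2\ge0$.

Let $g\sim\mathcal N(0,I)$, and let $g^{(a)}$ be $g$ with its $a$-th entry set to zero. By independence,
$$\mathbb E\,g_a\partial_aG(\sigma g)=\mathbb E\,g_a\big[\partial_aG(\sigma g)-\partial_aG(\sigma g^{(a)})\big]\le b_a\sigma .$$
Summing over $a$ gives $\mathbb E\langle\nabla G(\sigma g),g\rangle\le b\sigma$, and the bound on $\mathbb E\bar\ell$ follows.

Fix $i$ and $j$, and let $y^\circ$ maximize $G_i$ over $\|y\|_2\le\sigma_j$. The event $\langle\nabla G_i(y^\circ),\sigma_jg-y^\circ\rangle\ge0$ has probability at least $\Pr(\mathcal N(0,1)\ge1)>1/7$. On this event, $G_i(\sigma_jg)\ge G_i(y^\circ)$ by convexity. Since $n(q+1)(6/7)^N\le1/2$, with probability at least $1/2$ we have
$$G_i(y)\le\tfrac12\ell_i\sigma_j^2\qquad\text{for all }i,\ j\text{ and }\|y\|_2\le\sigma_j. \tag{6}$$

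Assume (6) and let $\|y\|_2\le\rho/2$. Write $\nabla G_i(y)=\zeta\nu$ with $\zeta\ge0$ and $\|\nu\|_2=1$. Then
$$\tfrac12\zeta\rho\le G_i(y+\tfrac12\rho\nu)-G_i(y)\le\tfrac12\ell_i\rho^2,$$
so $\zeta\le\ell_i\sigma_0$. If $\zeta\le\ell_i\sigma_q$, then (3) holds. Otherwise some scale $\sigma=\sigma_j$ lies in $[\zeta/(2\ell_i),\zeta/\ell_i]$, and
$$\sigma\zeta-\Delta_{G_i}(0,y)=G_i(y)+\langle\nabla G_i(y),\sigma\nu-y\rangle\le G_i(\sigma\nu)\le\tfrac12\ell_i\sigma^2\le\tfrac12\sigma\zeta .$$
Therefore $\Delta_{G_i}(0,y)\ge\sigma\zeta/2\ge\zeta^2/(4\ell_i)$. ∎

*Proof of Lemma 3.* All norms here are Euclidean. Let $y^*$ minimize $H$, and put $y'=y_{t-1}/2$, $\delta=y_t-y_{t-1}$ and $d_t=\|y^*-y_t\|^2$. Conditional on the past, $\mathbb Ev_t=\nabla G(y')$, and (3) gives
$$\mathbb E\|v_t-\nabla G(y')\|^2\le\mathbb E\|v_t\|^2\le4\bar\ell\,\Delta_G(0,y')+\bar\ell^2\sigma_q^2. \tag{7}$$
Smoothness of $G$ and optimality of $y_t$ yield
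$$2G(y_t/2)\le2G(y')+\langle\nabla G(y'),\delta\rangle+\tfrac b4\|\delta\|^2,$$
$$\Theta(y_t)\le\Theta(y^*)+\langle v_t,y^*-y_t\rangle+2\bar\ell\,(d_{t-1}-d_t-\|\delta\|^2).$$
Add these, and use $b\le\bar\ell$ and Young's inequality:
$$2G(y_t/2)+\Theta(y_t)\le2G(y')+\Theta(y^*)+\langle v_t,y^*-2y'\rangle+\frac{\|v_t-\nabla G(y')\|^2}{4\bar\ell}+2\bar\ell(d_{t-1}-d_t).$$
By convexity and the identity $\langle\nabla G(y'),y'\rangle=G(y')+\Delta_G(0,y')$,
$$\langle\nabla G(y'),y^*-2y'\rangle\le G(y^*)-2G(y')-\Delta_G(0,y').$$
In expectation this divergence cancels the one in (7). Moreover $2\Theta(y_t/2)\le\Theta(y_t)+\Theta(0)$ and $\Theta(0)=H(0)$. We obtain
$$2\,\mathbb EH(y_t/2)\le H(0)+H^*+2\bar\ell\,\mathbb E(d_{t-1}-d_t)+\tfrac14\bar\ell\sigma_q^2 .$$
Average over $t$ and apply Jensen's inequality. The claim follows because $2\bar\ell/m\le1/4$ and, by strong convexity, $d_0\le2(H(0)-H^*)$. ∎

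## B Rates for Probe-SVRG in Section 4

*Proof of Lemma 4.* Let $\hat u$ minimize $\Gamma$, and write $\operatorname{gap}(w)=\Gamma(w)-\Gamma(\hat u)$. By smoothness, convexity and (1), the initial point has gap at most $\frac\beta2\|w-z\|_1^2\le2\beta r$.

Fix a pivot $w$ and write $A=A_w$. We first check Assumption 2 with $b=4\beta$. We have $\nabla G_i(y)=A[\nabla F_i(w+2Ay)-\nabla F_i(w)]$. So we may take $b_a=2\beta\bar w_a$, and $\sum_ab_a\le4\beta$. Since $\|Ay\|_1^2\le2\|y\|_2^2$, the function $G$ is $4\beta$-smooth in $\ell_2$. The minimum in (5) is a finite convex function of $y$, so $\Theta$ is closed and $1$-strongly convex.

As in iterative refinement [20], we show that the model $H=G+\Theta$ bounds $\Gamma$ from above and captures a constant fraction of the gap:
$$\Gamma(u(y))\le F(w)+H(y),\qquad F(w)+H(0)\le\Gamma(w),\qquad F(w)+H^*\le\Gamma(w)-\tfrac1{25}\operatorname{gap}(w). \tag{8}$$

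For the first inequality, let $e=u(y)-w-Ay$. Convexity of $\Delta_F(\cdot,w)$ gives
$$\Delta_F(u(y),w)\le\tfrac12\Delta_F(w+2Ay,w)+\tfrac12\Delta_F(w+2e,w)\le G(y)+\beta\|e\|_1^2 .$$
The second inequality follows by taking $u=w$ in (5).

For the third, use Lemma 1 to write $\hat u-w=Ay+e$ with $\|y\|_2^2+\|e\|_1\le2Q\le32r$, where $Q=Q(\hat u,w)$. The hypothesis $\beta r\le1/32$ gives
$$\beta\|e\|_1^2\le\|e\|_1. \tag{9}$$
Let $s=1/25$, so that $\|sy\|_2^2\le r$. The vector $2sAy$ is the midpoint of $4s(\hat u-w)$ and $-4se$. Hence
$$G(sy)\le\tfrac14\Delta_F(w+4s(\hat u-w),w)+\tfrac14\Delta_F(w-4se,w)\le s\Delta_F(\hat u,w)+2\beta s^2\|e\|_1^2 .$$
Bound $\Theta(sy)$ by inserting $u=w+s(\hat u-w)$ in (5), and apply the first part of Lemma 1 to the $\frac12h$-convex function $R$:
$$F(w)+H(sy)\le(1-s)\Gamma(w)+s\Gamma(\hat u)+s^2\big(3\beta\|e\|_1^2+\tfrac12\|y\|_2^2\big)-\tfrac14s(1-s)Q .$$
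By (9), the last two terms sum to at most $[6s^2-\frac14s(1-s)]Q=0$. This proves (8).

An epoch never increases $\Gamma$, and (3) holds with probability at least $1/2$. So Lemma 3 and (8) show that the next pivot $w^+$ satisfies
$$\mathbb E\operatorname{gap}(w^+)\le\tfrac{199}{200}\operatorname{gap}(w)+\tfrac18\,4^{-q}r\,\mathbb E\bar\ell .$$
By Lemma 2 and $\beta\le n$, the expected gap after $K$ epochs is at most
$$\Big[2n\big(\tfrac{199}{200}\big)^K+100n\,(1+2(q+1)N)\,4^{-q}\Big]r .$$
This is at most $\alpha r$ for some $K,q=O(\log\frac n\alpha)$. An epoch makes $O(nqN+\bar\ell)$ calls, which is $O(n\log^2\frac n\alpha)$ in expectation. ∎

*Proof of Theorem 1.* In every round $\beta\le n$ and $\beta r=\tau^3LV/(2\gamma^2)\le1/32$. Also $R$ is $\frac12h$-convex and is finite at $z$. So Lemma 4 applies. Let $\hat u$ be the exact minimizer of $\Gamma=F+R$. By Markov's inequality and a union bound, with probability at least $1-p$ every round satisfies
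$$\Gamma(u)-\Gamma(\hat u)\le\xi r,\qquad\xi=\tau/(40d)^2. \tag{10}$$
Let $x^*$ minimize $J$, and put $\mathcal E(x)=J(x)-J(x^*)$. We show that (10) maintains the invariant
$$\mathcal E(x)+\gamma\Delta(x^*,z)\le V, \tag{11}$$
which gives the accuracy claim on termination. Initially $\mathcal E(x)\le\frac L2\|x\|_1^2\le L/2$ and $\gamma\Delta(x^*,z)\le\lambda D+V/2$, so (11) holds.

**The exact step.** Define
$$U(u)=P((1-\tau)x+\tau u)+(1-\tau)\Omega(x)+\tau\Omega(u)-J(x^*).$$
Convexity gives $U(u)\ge\mathcal E((1-\tau)x+\tau u)\ge0$ and $U(x^*)\le(1-\tau)\mathcal E(x)$. The function $U$ is $\tau\lambda h$-convex.

The point $\hat u$ minimizes $U+(1-\tau)\gamma\Delta(\cdot,z)$ subject to $\Delta(\cdot,z)\le r$, and $z$ is strictly feasible. By Lagrange duality, $\hat u$ minimizes $U+\gamma'\Delta(\cdot,z)$ over $X$ for some $\gamma'\ge(1-\tau)\gamma$. Moreover $\Delta(\hat u,z)=r$ unless $\gamma'=(1-\tau)\gamma$. Apply (2) and add $\tau(\gamma-\lambda)\Delta(x^*,\hat u)\le\tau V/2$:
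$$U(\hat u)+(\gamma'+\tau\gamma)\Delta(x^*,\hat u)\le(1-\tau)\mathcal E(x)+\gamma'\big[\Delta(x^*,z)-\Delta(\hat u,z)\big]+\tfrac12\tau V .$$
Let $\theta=\gamma/(\gamma'+\tau\gamma)\in(0,1]$, so that $\theta\gamma'=(1-\theta\tau)\gamma$. Multiply by $\theta$, add $(1-\theta)\mathcal E(x)$, and use (11):
$$(1-\theta)\mathcal E(x)+\theta U(\hat u)+\gamma\Delta(x^*,\hat u)\le(1-\theta\tau)\big[V-\gamma\Delta(\hat u,z)\big]+\tfrac12\theta\tau V .$$
If $\theta=1$, the right side is at most $(1-\tau/2)V$. If $\theta<1$, then $\gamma\Delta(\hat u,z)=\tau V/2$, and the right side is a convex combination of $(1-\tau/2)V$ and $V/2$. In both cases
$$\min\{\mathcal E(x),U(\hat u)\}+\gamma\Delta(x^*,\hat u)\le(1-\tau/2)V. \tag{12}$$

**The inexact step.** Let $\zeta=\|u-\hat u\|_1$. By (1), (2) and (10), $\zeta^2\le8\xi r$. By (1) and (12), $\|\hat u-z\|_1^2\le4r$ and $\|x^*-\hat u\|_1^2\le4V/\gamma=8r/\tau$. Therefore
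$$\frac{U(u)-U(\hat u)}\gamma\le\xi r+(1-\tau)\langle\nabla h(\hat u)-\nabla h(z),\hat u-u\rangle\le\xi r+2d\zeta\sqrt r,$$
$$\Delta(x^*,u)-\Delta(x^*,\hat u)=\Delta(\hat u,u)+\langle\nabla h(\hat u)-\nabla h(u),x^*-\hat u\rangle\le\tfrac12d\zeta^2+d\zeta\sqrt{8r/\tau}.$$
The two right sides sum to at most $19\,dr\sqrt{\xi/\tau}\le r/2$. So replacing $\hat u$ by $u$ raises the left side of (12) by at most $\gamma r/2=\tau V/4$. The new $x$ has error at most $\min\{\mathcal E(x),U(u)\}$, and $\gamma$ decreases from round to round. Hence (11) is preserved.

**The number of rounds.** Group the rounds by the dyadic interval containing $V$. There are $O(\log(LD/\epsilon))$ groups. Within a group $\tau$ varies by a constant factor, so the group has $O(1/\tau)$ rounds. While $V>\epsilon$ we have $\gamma\ge\max\{L/(2\kappa),V/(2D)\}$. With $V^\circ=LD/\kappa$, this gives
$$\frac1\tau\le2+\sqrt{\frac{2\kappa}n}+4(\kappa D)^{1/3}\min\Big\{\frac V{V^\circ},\frac{V^\circ}V\Big\}^{1/3}.$$
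The last term decays geometrically on both sides of $V^\circ$. Summing over the groups,
$$S=O\Big((\kappa D)^{1/3}+\big(1+\sqrt{\kappa/n}\big)\log\frac{LD}\epsilon\Big).$$
These bounds on $1/\tau$ and $S$ give $\log(n/\alpha)=O(\Lambda)$. By Lemma 4, each round costs $O(n\Lambda^3)$ calls in expectation. ∎

## C Lower Bounds in Section 5

We prove Theorem 2 with two random families of instances. In each, the algorithm fails on a valid instance with probability at least $3/4$. By averaging, it fails with that probability on some fixed instance.

### C.1 The first term of (a), and part (b)

We hide each link of Nesterov's chain [5] in a random summand. Let $k\ge32$ be even, and put $\delta=1/(120nk^4)$ and $\omega(x)=\sqrt{1+\|x\|_2^2}$. Draw coordinates $a_1,\dots,a_{k+1}\in[d]$ and indices $i_1,\dots,i_k\in[n]$ independently and uniformly. For a parameter $\mu\in(0,1]$, define
$$t_j(x)=x_{a_j}-x_{a_{j+1}},\qquad\phi_j=\tfrac12(t_j-\delta\omega)_+^2,$$
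$$\psi_i(x)=\frac L{10}\Big[n\sum_{j:\,i_j=i}\phi_j(x)+nk\delta\|x\|_2^2-\mu x_{a_1}\Big].$$

**Validity.** The gradient of $\phi_j$ is locally Lipschitz, so it suffices to bound Hessians almost everywhere. Where $\phi_j>0$,
$$\nabla^2\phi_j=(\nabla t_j-\delta\nabla\omega)(\nabla t_j-\delta\nabla\omega)^\top-\delta(t_j-\delta\omega)\nabla^2\omega .$$
Since $0\preceq\nabla^2\omega\preceq I/\omega$ and $t_j\le2\omega$, the subtracted matrix lies between $0$ and $2\delta I$. So every $\psi_i$ is convex. If the $a_j$ are distinct, then $\sum_jt_j(v)^2\le4\|v\|_2^2$, and
$$\nabla^2P\preceq\tfrac L{10}(8+2k\delta^2+2nk\delta)I\preceq LI .$$
Thus $P$ is $L$-smooth in $\ell_2$, and hence also in $\ell_1$.

**What the algorithm learns.** Let $T\le nk/16$. Consider a simulated oracle with a stage counter $j$, initially $1$. On a call $(i,x)$, it increments $j$ if $j\le k$ and $i=i_j$. It then answers with all $\phi_l$, $l\ge j$, deleted.

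A point $x$ chosen during stage $j$ is independent of $a_l$ for $l>j$. Call it a *hit* if $|x_{a_l}|>\delta\omega(x)/2$ for some $l>j$. At most $4/\delta^2$ coordinates exceed this threshold, so a hit has probability at most $4k/(\delta^2d)$. If $x$ is not a hit, every $\phi_l$ with $l>j$ has zero value and gradient at $x$, so the simulated answer is the true one. If $d\ge C'n^3k^{10}$ for a large constant $C'$, then with probability at least $0.9$ the $a_j$ are distinct and neither the queries nor the output are hits.

In the simulation, $i_j$ is uniform given the history before stage $j$. So that stage lasts more than $n/2$ calls with conditional probability at least $1/2$. (Extend the run arbitrarily so that stage lengths are defined.) The number of such long stages among the first $k/2$ therefore dominates a $\mathrm{Bin}(k/2,1/2)$ variable. By Hoeffding's inequality it exceeds $k/8$, except with probability $\exp(-k/16)<0.14$. In that case $T$ calls do not complete $k/2$ stages.

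Both feasible sets lie in the Euclidean unit ball. So with probability at least $3/4$ the instance is valid and the output $\hat x$ satisfies $|\hat x_{a_{k/2+1}}|\le\delta$.

**The gap.** Let $P_0=\frac L{10}[\frac12\sum_j(t_j)_+^2-\mu x_{a_1}]$. On the Euclidean unit ball, $|P-P_0|\le0.3Lnk\delta$. We have $x_{a_1}=\sum_{j\le k/2}t_j+x_{a_{k/2+1}}$ and $\frac12t_+^2-\mu t\ge-\frac12\mu^2$. Hence
$$P_0(\hat x)\ge-\tfrac L{10}\big(\tfrac14k\mu^2+\delta\big).$$
Let $x^\circ_{a_j}=(k+1-j)\mu$, with all other entries zero. Then $P_0(x^\circ)=-Lk\mu^2/20$, and so
$$P(\hat x)-P(x^\circ)\ge\frac{Lk\mu^2}{40}-\frac L{120k^3}.$$

- For $\mu=2/(k(k+1))$, the point $x^\circ$ is in the simplex and the gap is at least $L/(24k^3)$.
- For $\mu=k^{-3/2}$, it is in the Euclidean unit ball and the gap is at least $L/(60k^2)$.

In each case take the largest even $k$ for which this bound exceeds $\epsilon$. The hypotheses on $\epsilon$ and $d$ ensure $k\ge32$ and $d\ge C'n^3k^{10}$. This proves $T=\Omega(n(L/\epsilon)^{1/3})$ in (a), and proves (b).

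### C.2 The second term of (a)

We combine locally smoothed maxima [16], one independent block per summand [6], and exponential offsets as in [17]. Let $k\ge128$, $\mu=1/\sqrt{nk}$ and $\chi=\mu/(4k)$.

**Construction.** Take a Hadamard matrix $W$ of order $m\in[nk,2nk]$. Let $x',x''$ be the first two blocks of $m$ coordinates of $x$. Label $nk$ entries of $W(x'-x'')$ as $u_{ij}(x)$, for $i\in[n]$ and $j\in[k]$. Then $|u_{ij}(x)|\le\|x\|_1$. Every pattern $u_{ij}=\pm\mu$ is attained on the simplex, because the zero-padded vector $u$ satisfies $\|W^\top u/m\|_1\le\|u\|_2=1$.

Let $\nu=1/\log(k+1)$. For $v\in\mathbb R^{k+1}$, define
$$\operatorname{smax}(v)=\max_{\pi\ge0,\ \sum_j\pi_j=1}\Big\{\langle\pi,v\rangle-\frac\chi{1+\nu}\sum_j\pi_j^{1+\nu}\Big\}.$$
It has three properties.

- It lies between $\max_jv_j-\chi$ and $\max_jv_j$.
- It is $(3\log(k+1)/\chi)$-smooth in $\ell_\infty$. Indeed $\sum_j\pi_j^{1-\nu}\le(k+1)^\nu\le3$, so by Cauchy–Schwarz the penalty is $(\chi\nu/3)$-strongly convex in $\ell_1$.
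- Its value and gradient are determined by the entries within $\chi$ of the largest. Moving mass from any other entry to the largest increases the objective.

Draw independent uniform signs $s_{ij}$ and independent exponential variables $b_{ij}$ of mean $\mu/4$. With $B=L\chi/(3\log(k+1))$, let
$$\psi_i(x)=B\operatorname{smax}\big(-\mu,\ s_{i1}u_{i1}(x)-b_{i1},\ \dots,\ s_{ik}u_{ik}(x)-b_{ik}\big).$$
Each $\psi_i$ is convex and $L$-smooth in $\ell_1$. The minimum of $P$ over the simplex is at most $-B\mu$.

**What the algorithm learns.** We answer a call $(i,x)$ with extra information. Lower a level from $+\infty$, and disclose a hidden pair $(s_{ij},b_{ij})$ when the level reaches $|u_{ij}(x)|-b_{ij}$. Stop when the level is $\chi$ below the largest known entry, counting $-\mu$ and earlier disclosures. All hidden entries are then below the level, so the disclosed ones determine the answer.

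Given the history, the hidden variables are independent. The hidden signs are uniform, and each hidden offset is an exponential variable conditioned to exceed a known threshold.

While the level is above the largest known entry, each disclosure ends this phase with probability at least $1/2$. So the phase has at most two disclosures in expectation. During the final descent by $\chi$, memorylessness shows that each hidden pair is disclosed with probability at most $4\chi/\mu=1/k$. A call therefore discloses at most three pairs in expectation.

**The gap.** Let $T\le nk/192$. Call $i$ *good* if some $j$ has $b_{ij}\le\mu/4$ and $s_{ij}u_{ij}(\hat x)\ge0$. If $i$ is not good, one of three events occurs.

1. Fewer than $k/2$ of the $b_{ij}$ are at most $\mu/4$. Each is that small with probability above $0.63$, so Hoeffding's inequality bounds the probability of this event by $1/32$.
2. At least $k/4$ pairs of summand $i$ were disclosed. Averaged over $i$, this has probability at most $12T/(nk)\le1/16$.
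3. At least $k/4$ hidden pairs have $b_{ij}\le\mu/4$, and all of them have $s_{ij}u_{ij}(\hat x)<0$. This has probability at most $2^{-k/4}\le1/32$.

By Markov's inequality, with probability at least $3/4$ at least half of the summands are good. A good summand has $\psi_i(\hat x)\ge-B(\mu/4+\chi)$, and every summand has $\psi_i(\hat x)\ge-B(\mu+\chi)$. So the error of $\hat x$ is at least
$$B\Big(\frac{3\mu}8-\chi\Big)\ge\frac{B\mu}4=\frac L{48\,nk^2\log(k+1)} .$$
Take the largest $k\ge128$ for which this exceeds $\epsilon$. The construction needs only $d\ge4nk$, which the hypothesis on $d$ ensures. We obtain $T=\Omega\big(\sqrt{nL/(\epsilon\log(L/\epsilon))}\big)$. If no such $k$ exists, then $L/\epsilon=O(n)$, and this bound already follows from Section C.1. The larger of the two lower bounds is at least half their sum, which completes the proof of Theorem 2. ∎
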